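# Making the Rebels Whole

Claude

*Autonomous unpublished manuscript*

or How Long a Stake-Pool Cartel Can Hold Out Against Back Pay

**Abstract**

In the anti-censorship mechanism of Kiayias, Koutsoupias and Stouka, the members of a stake pool can rebel against a censoring operator by binding a rival pool's registration to their delegations. A censored rebel loses its rewards. We ask what happens if the ledger returns a fraction $\beta$ of those rewards once the revolution succeeds. We study a single pool with complete information, rewards proportional to stake, irreversible rebellion and public randomness. Let $q$ be the least number of rebels that makes the operator prefer to give way, and let $u<u'$ be the members' reward rates before and after the revolution.

For every $\beta\le1$ and every horizon, we determine exactly the worst expected duration of censorship over all subgame perfect equilibria. For fixed $u,u',\beta$, the longest horizon over which censorship can be permanent has three regimes. It is exponential in $q$ when $\beta<1$, and it equals $q$ when $1<\beta\le u'/u$. When rebels are exactly made whole, it is
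$$\frac{q^2}{2}\,\ln\frac{u'}{u'-u}+O(q\log q),$$
although no deterministic equilibrium censors for more than $q$ rounds. The threshold stays quadratic when the horizon is geometrically distributed. No system of public pledges or commitments improves these bounds, as long as players move once per round and the operator can blacklist those who make them.

# 1 Introduction

In a pooled proof-of-stake system, the operators who would be displaced by a new pool also decide whether its registration enters the ledger. Kiayias, Koutsoupias and Stouka [8] proposed to break this circle by dissolving pools at random and letting members compound their new delegations with the censored registration. An operator must then admit its rival or give up the stake of the members who "rebel".

The analysis in [8] exhibits equilibria in which the revolution succeeds, next to others in which it never starts. The obstacle is that the first rebels earn nothing while they wait for the rest. This loss is unusual in that the ledger can undo it. The ledger knows what the undelegated stake would have earned, and the revolution is itself an on-chain event, namely the inclusion of a compounded transaction. This suggests the question of the present paper: *if the ledger repays censored members when the revolution succeeds, how long can the cartel still hold out?*

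We take the players to be rational and risk neutral, and we judge a mechanism by its worst subgame perfect equilibrium. Its *holdout horizon* is the largest $m$ for which some equilibrium of the $m$-round game censors to the end with certainty. Suppose that $q$ rebels are needed. One might expect full back pay to give a holdout horizon of $q$, since members could join one per round and lose nothing. This turns out to be wrong by a factor of order $q$.

*Our Results:* We work in the single-pool multi-round game of [8], with its assumption that rebellion is irreversible. We take rewards proportional to stake, and we let strategies depend on past play and on the ledger's public randomness. Let $\beta$ be the fraction of lost rewards that is repaid, and put $\lambda=u'/(u'-u)$. Asymptotic statements are for fixed $\lambda$ and $\beta$.

(I) For $\beta\le1$ we give an exact recursion for the largest expected duration of censorship, and for the largest probability that it never ends, over all equilibria including mixed ones (Theorem 1). The same values arise in an equilibrium of every *public mechanism* with at most as much back pay. This class allows revocable, post-dated and conditional commitments, made openly and one round at a time, against an operator who can blacklist. Plain irreversible rebellion is therefore exactly optimal in it.

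(II) We determine the holdout horizon (Theorems 2–4).

| Back pay | Holdout horizon |
|---|---|
| $\beta=0$, as in [8] | $\lfloor\lambda+\lambda^2+\dots+\lambda^q\rfloor$ |
| $0<\beta<1$ | $\Theta\big((\beta+(1-\beta)\lambda)^q\big)$ |
| $\beta=1$ | $\frac12q^2\ln\lambda+O(q\log q)$ |
| $1<\beta\le u'/u$ | $q$ |

The third row is our main result. For example, if the new pool pays 10% more and four rebels are needed, the holdout horizon is 16,104 rounds without back pay, 13 with full back pay, and 4 with a small premium.

(III) The quadratic law does not depend on a known last round. Suppose that the game ends after each round with probability $1/M$ and $\beta=1$. Then permanent censorship is an equilibrium outcome exactly when $q$ is at least a threshold $\frac\pi2\sqrt{M/(\lambda-1)}+O(\log M)$ (Theorem 5).

The idea that irreversible moves force coordination by backward induction goes back to Farrell and Saloner [5] and Gale [7]. Gale showed that delay vanishes with the period length for a fixed number of players, but can grow with their number. Our induction on the number of missing rebels comes from this line of work, and the case $\beta=0$ is a sharp form of that argument for the present game. Pan [9] characterizes the number of commitment stages that force coordination in pure monotone equilibria, and finds that it is at most the number of players. We see the same linear bound for deterministic equilibria under full back pay, and show that randomization makes the true order quadratic.

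Assurance contracts [3, 12] refund or reward contributors when a project *fails*, whereas back pay is due when it *succeeds*. Cashman [4] proves limits on public organizing when every participant must be protected at all times. Our members accept risk, and our limits concern equilibrium delay. The cost of buying censorship with bribes, studied for example in [6], is a separate question.

# 2 Pools and Rebels

A pool consists of a leader and $n\ge2$ members with stakes $s_1,\dots,s_n>0$. A round is one audit of the pool. As in [8], all other operators block the new registration. All parameters are common knowledge.

*Strategies of the players:* There are $m$ rounds. Each begins with a fresh public random number, uniform in $[0,1]$, which we call the *beacon*. Then, simultaneously, the leader chooses censor or notcensor and each member chooses capitulate or rebel. Actions are observed by everyone. Following [8, Section 6], a player who has chosen rebel or notcensor must keep doing so.

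The *revolution* happens in the first round in which the leader chooses notcensor and some member rebels. No further decisions are made after it. A round in which the revolution has not yet happened is *stalled*, and in such a round the rebels are *refused*.

*Utilities:* Utilities add over rounds. In a stalled round, member $i$ earns $0$ if it is refused and $s_iu$ otherwise. The leader earns $v(R)$, where $R$ is the refused set and $v$ is non-increasing under inclusion. From the round of the revolution onwards, member $i$ earns $s_iu'$ per round, where $u'>u>0$, and the leader earns $v'$.

A set $R$ is *decisive* if $v(R)<v'$. We assume that the set of all members is decisive and that the empty set is not. We fix a smallest decisive set $Q$ and write $q=|Q|$.

# 3 The Holdout Problem

By *equilibrium* we mean a subgame perfect equilibrium in behaviour strategies, so play must be optimal after every history. In [8, Theorem 3], where censorship can last for any number of rounds, the players instead fix their plans in advance and do not react to deviations.

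**Definition 1.** *Let $T$ be the number of stalled rounds. Censorship is* permanent *if, with probability one, the game ends without a revolution. The* holdout horizon *$m^\ast$ is the supremum of the $m$ for which the $m$-round game has an equilibrium with permanent censorship.*

Some commitment is necessary. If both rebel and notcensor could be taken back, then censoring and capitulating after every history would be an equilibrium for every $m$. We take irreversibility as given. Signatures that expose the signer's key when it signs conflicting messages [10] are one possible source of it.

# 4 The Back Pay Mechanism

We add one rule to the ledger. *When the revolution happens, member $i$ receives $\beta s_iu$ for each stalled round in which it was a rebel.* If the revolution never happens, nothing is paid. We call the resulting game $\Gamma_\beta(m)$.

The value $\beta=1$ has a practical significance. The ledger cannot tell a censored transaction from one that its author held back. With $\beta>1$ it would offer a profit for staging one's own censorship, so full repayment is a natural ceiling.

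We measure a member's *loss* as its shortfall from earning $s_iu'$ in every remaining round, in units of $s_i(u'-u)$. Put
$$\lambda=\frac{u'}{u'-u},\qquad \kappa=\beta(\lambda-1),\qquad \mu=\lambda-\kappa .$$
A stalled round costs a member $1$ if it is not refused, $\mu$ if it is refused and later repaid, and $\lambda=\mu+\kappa$ if it is refused and never repaid. Note that $\mu\ge1$ exactly when $\beta\le1$.

A designer might hope to do better with richer actions, such as a promise to rebel next month, or to rebel once enough others have promised. The following class allows these, and also allows the leader to turn away anyone who has used them.

**Definition 2.** *A* public mechanism with back pay at most $\beta$ *has the same players, beacon, horizon and per-round utilities as above. In each round the players simultaneously take public actions from finite menus that may depend on the history. The history and these actions determine whether the revolution happens and, if not, who is refused. A member is* marked *from the first round in which it plays anything other than capitulate, that round included. We require:*

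1. *The actions rebel and notcensor are always available. A member who has only capitulated may capitulate again, and a leader who has only censored may censor again.*
2. *If the leader plays notcensor and someone rebels, the revolution happens. If it plays censor, the round is stalled and exactly the marked members are refused. In every stalled round, those who play rebel are refused.*
3. *Back pay is paid only at the revolution, as a function of the marked and refused sets of the stalled rounds. Member $i$ receives between $0$ and $\beta s_iu$ times the number of rounds in which it was refused.*

The game $\Gamma_\beta(m)$ belongs to this class. The leader may have other actions, including pardons, so the threat of blacklisting has to be shown credible. The class does not cover secret pledges such as information escrows [2], side payments, or several successive moves within one round.

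# 5 Fixed Horizon Game

In this section $0\le\beta\le1$. A would-be rebel cares about two quantities: how long censorship will last, and how likely it is to last to the end. We first show that bounds on the former, valid at all times, give a bound on the latter.

For a function $f\ge1$ on the positive integers with $f(1)=1$, define
$$\Phi[f](t)=f(t)\prod_{\tau=2}^t\Big(1-\frac1{f(\tau)}\Big)=\prod_{\tau=2}^t\frac{f(\tau)-1}{f(\tau-1)}. \tag{1}$$
The first expression shows that $f\le g$ implies $\Phi[f]\le\Phi[g]$.

**Lemma 1.** *Let $T$ take values in $\{0,\dots,t\}$, and suppose that $\mathbb E[(T-r+1)^+]\le f(t-r+1)\Pr[T\ge r]$ for $r=1,\dots,t$. Then $\Pr[T=t]\le\Phi[f](t)$.*

*Proof.* Let $W_\tau=\mathbb E[(T-t+\tau)^+]$, so that $W_\tau-W_{\tau-1}=\Pr[T\ge t-\tau+1]$. The hypothesis says that $W_\tau\le f(\tau)(W_\tau-W_{\tau-1})$, that is, $W_{\tau-1}\le(1-1/f(\tau))W_\tau$. Since $W_t\le f(t)$ and $W_1=\Pr[T=t]$, the claim follows. □

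In the following recursion, $j$ counts the missing rebels and $t$ the remaining rounds. Set $d_j(0)=0$ and $p_j(0)=1$ for all $j\ge0$, and $d_0(t)=p_0(t)=0$ for $t\ge1$. For $j,t\ge1$ set
$$
\begin{aligned}
B_j(t)&=\mu\big(1+d_{j-1}(t-1)\big)+\kappa\,t\,p_{j-1}(t-1),\\
d_j(t)&=\min\{1+d_j(t-1),\;B_j(t)\},\\
p_j(t)&=\Phi[d_j](t).
\end{aligned}\tag{2}
$$
Since $\mu\ge1$, we have $1\le d_j(t)\le t$ for $j,t\ge1$.

The next theorem says that (2) describes the worst equilibrium and that no public mechanism does better. The construction follows the usual principle of punishing a deviator with its worst continuation [1]. Lemma 1 is what makes a single continuation worst in both respects at once.

**Theorem 1.** *Let $0\le\beta\le1$.*

- *(I) Every equilibrium of $\Gamma_\beta(m)$ has $\mathbb E[T]\le d_q(m)$ and $\Pr[T=m]\le p_q(m)$.*
- *(II) Every $m$-round public mechanism with back pay at most $\beta$, including $\Gamma_\beta(m)$, has an equilibrium with $\mathbb E[T]=d_q(m)$ and $\Pr[T=m]=p_q(m)$.*

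*Proof.* **For (I),** fix an equilibrium. Call $h$ a $(j,t)$-*history* if the players are about to move, the revolution has not happened, $t\ge1$ rounds remain including the current one, and at most $j$ members of $Q$ have not rebelled. Counting $T$ from $h$, we prove
$$\mathbb E_h[T]\le d_j(t)\Pr\nolimits_h[T\ge1]\qquad\text{and}\qquad \Pr\nolimits_h[T=t]\le p_j(t) \tag{3}$$
by induction on $j$, and for fixed $j$ by induction on $t$.

If all of $Q$ has rebelled, notcensor gives the leader $tv'$, while each stalled round gives it less than $v'$. Hence $T=0$ almost surely. This settles $j=0$. For $j\ge1$ we may now assume that some $i\in Q$ has not rebelled.

After a stalled round, either the game is over or we are at a $(j,t-1)$-history. Therefore
$$\mathbb E_h[T]\le(1+d_j(t-1))\Pr\nolimits_h[T\ge1].$$

Member $i$ has accrued no back pay, and every stalled round costs it at least $1$. So its expected loss in equilibrium is at least $\mathbb E_h[T]$. Suppose that it rebels now.

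- If the leader plays notcensor, its loss is $0$.
- If the leader plays censor, either the game is over or we reach a $(j-1,t-1)$-history. With $T'$ further stalled rounds, its loss is $\mu(1+T')+\kappa t\,\mathbf 1[T'=t-1]$. By induction this has expectation at most $B_j(t)$.

The leader plays censor with probability at most $\Pr_h[T\ge1]$. As the deviation is not profitable, $\mathbb E_h[T]\le B_j(t)\Pr_h[T\ge1]$. This proves the first inequality of (3).

Now average that inequality over the $(j,t-r+1)$-histories reached from $h$ after $r-1$ stalled rounds. This gives the hypothesis of Lemma 1 with $f=d_j$, and the second inequality follows. Part (I) is the case $(j,t)=(q,m)$, averaged over the first beacon.

**For (II),** we label each round before the revolution, and the round in which it happens, as *hold* or *fall*. In a hold round the leader censors, marked members rebel, and unmarked members capitulate. In a fall round the leader plays notcensor and all members rebel.

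The first round is a hold round. Consider a hold round that starts with $q-j$ marked members and $t\ge2$ rounds left, and suppose that the leader plays censor in it.

- If no member is newly marked, the beacon makes the next round a hold round with probability $(d_j(t)-1)/d_j(t-1)$. This lies in $[0,1]$ by (2).
- If exactly one member is newly marked and $j\ge2$, the next round is a hold round.

In every other situation the next round is a fall round. Thus $j\ge1$ in every hold round, and the prescribed actions are always available. By (1) and induction on $t$, play from a hold round with parameters $(j,t)$ has $\mathbb E[T]=d_j(t)$ and $\Pr[T=t]=p_j(t)$. It remains to check one-round deviations.

**In a fall round:**

- A member's deviation changes nothing, because another member rebels and the revolution happens anyway.
- A deviation by the leader either leaves the revolution in place or stalls one round with all members refused. That round pays it less than $v'$.

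**In a hold round,** let $R$ be the marked set. Since $|R|<q$, we have $v(R)\ge v'$.

- By complying, the leader earns $v(R)$ now and at least $v'$ in each later round. If it deviates, then either the revolution happens or all of $R$ is refused. It then earns at most $v(R)$ now and exactly $v'$ in each later round.
- A marked member's action affects neither the marked and refused sets nor the labels of later rounds. It is therefore indifferent.
- An unmarked member has never been refused, and its expected loss from complying is $d_j(t)$. Any other action marks it, so it is refused now and in all $T'$ further stalled rounds. We have $\mathbb E[T']=d_{j-1}(t-1)$ and $\Pr[T'=t-1]=p_{j-1}(t-1)$, also when $j=1$ or $t=1$. Its expected loss is thus at least $B_j(t)\ge d_j(t)$. □

Consequently $\Gamma_\beta(m)$ has an equilibrium with permanent censorship exactly when $d_q(m)=m$. Since $d_q(m)\le1+d_q(m-1)$, this holds exactly for $m\le m^\ast$. Every public mechanism with back pay at most $\beta$ has holdout horizon at least $m^\ast$.

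**Remark 1.** *Part (I) and its proof remain valid if a censoring leader may also refuse capitulating members of its choice, who receive no back pay for those rounds.*

# 6 Partial, Full and Premium Back Pay

We now solve (2) asymptotically, keeping $\beta\le1$ until Theorem 4. Let $H_j=\mu+\mu^2+\dots+\mu^j$, so that $H_0=0$ and $H_j=\mu(1+H_{j-1})$. Dropping the term with $\kappa$ from (2) gives, by induction,
$$d_j(t)\ge\min\{t,H_j\},\quad\text{with equality if }\beta=0. \tag{4}$$

For finer estimates we compare $d_j$ with a cartel that falls with probability $1/a$ per round until $N$ rounds remain, and is safe from then on. For a real $a>1$ and an integer $N\ge a$, put $\rho=1-1/a$ and
$$f_{a,N}(t)=\begin{cases}t&\text{if }t\le N,\\ a+(N-a)\rho^{\,t-N}&\text{if }t\ge N.\end{cases}$$
We have $\min\{t,a\}\le f_{a,N}(t)\le\min\{t,N\}$. Also $f_{a,N}(t)-1=\rho f_{a,N}(t-1)$ for $t>N$, so
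$$\Phi[f_{a,N}](t)=\rho^{(t-N)^+}. \tag{5}$$
Primes will denote a second pair $(a',N')$, with $\rho'=1-1/a'$. We often use $e^{-1/(a-1)}\le\rho\le e^{-1/a}$.

**Lemma 2.** *Let $j\ge1$ and $N'\ge N$. For $t>N$ put*
$$G(t)=\mu(1+a)+\big(\mu(N-a)+\kappa t\big)\rho^{\,t-1-N}.$$

- *(i) If $d_j\le f_{a,N}$, and $G(t)\le f_{a',N'}(t)$ for all $t>N'$, then $d_{j+1}\le f_{a',N'}$.*
- *(ii) If $d_j\ge f_{a,N}$, and $G(t)\ge f_{a',N'}(t)$ for all $t>N$, then $d_{j+1}\ge f_{a',N'}$.*

*Proof.* By (5) and the monotonicity of $\Phi$, for $t>N$ we have $B_{j+1}(t)\le G(t)$ in case (i) and $B_{j+1}(t)\ge G(t)$ in case (ii).

In case (i) this handles $t>N'$, and for $t\le N'$ we use $d_{j+1}(t)\le t$.

In case (ii), for $t\le N$ we have $B_{j+1}(t)\ge1+d_j(t-1)\ge t$. So $B_{j+1}\ge f_{a',N'}$ everywhere. Since $f_{a',N'}(t)\le1+f_{a',N'}(t-1)$, induction on $t$ in (2) completes the proof. □

We first show that any fixed shortfall in back pay leaves the holdout horizon exponential.

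**Theorem 2.** *Let $0\le\beta<1$ and $K=2+(1+\ln\lambda)/(\mu-1)$. Then $\lfloor H_q\rfloor\le m^\ast\le\lceil KH_q\rceil$. If $\beta=0$, then $m^\ast=\lfloor H_q\rfloor$.*

*Proof.* The lower bound and the case $\beta=0$ follow from (4). For the upper bound we show that $d_j\le f_{H_j,\lceil KH_j\rceil}$ for all $j\ge1$. For $j=1$ this holds because $d_1(t)\le\min\{t,\mu\}$.

For the inductive step let $a=H_j$, $a'=\mu(1+a)$, $N=\lceil Ka\rceil$ and $N'=\lceil Ka'\rceil$. The choice of $K$ gives
$$N'-N-1\ge K(\mu-1)a\ge a\ln(2\lambda),\qquad N'\ge2a',\qquad \frac1a-\frac1{a'}\ge\frac{\mu-1}{a'}\ge\frac1{N'}.$$
The first inequality yields $\lambda\rho^{N'-N-1}\le\frac12$, and the last yields $\rho\le\rho'e^{-1/N'}$. Hence for $t=N'+x$ with $x\ge1$,
$$G(t)-a'\le\lambda t\rho^{\,t-1-N}\le\frac{N'+x}{2}\rho^x\le\frac{N'}2\rho'^{\,x}\le(N'-a')\rho'^{\,x}.$$
Lemma 2(i) applies. □

With full back pay, a rebel's only extra risk is that the revolution never comes. The intuition for the next theorem is as follows. When $j$ rebels are missing, an equilibrium can let the cartel fall with probability about $1/j$ per round. A would-be rebel is deterred while its chance of never being repaid exceeds about $1/\lambda$. The cartel's chance of survival takes about $j\ln\lambda$ rounds to decay to that level, so the next missing rebel adds that many rounds to the holdout horizon.

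**Theorem 3.** *Let $\beta=1$ and fix $\lambda>1$. As $q\to\infty$,*
$$m^\ast=\tfrac12q^2\ln\lambda+O(q\log q).$$
*Moreover, there are $N=\frac12q^2\ln\lambda+O(q\log q)$ and $a=q+O(\log q)$ such that, for all $m\ge N$, every equilibrium of $\Gamma_1(m)$ ends without a revolution with probability at most $e^{-(m-N)/a}$.*

*Proof.* Here $\mu=1$ and $\kappa=\lambda-1$. Write $\ell=\ln\lambda$. For each direction we choose a sequence $(a_r,N_r)$ and verify the hypothesis on $G$ in Lemma 2 for all large $r$, with $(a,N)=(a_r,N_r)$ and $(a',N')=(a_{r+1},N_{r+1})$. Put $\varepsilon=\ln(1+1/r)$. Implicit constants depend only on $\lambda$.

**Upper bound.** Let
$$a_r=r+\ln r,\qquad N_r=\big\lceil \ell r^2/2+(\ell+6/\ell)\,r\ln r\big\rceil .$$
Then $a'=a+1+\varepsilon$ and $N'-N-1=\ell a+(6/\ell)\ln r+O(1)$. So $\eta:=\lambda\rho^{N'-N-1}$ satisfies
$$\eta\le\exp\Big(-\frac{(6/\ell)\ln r+O(1)}{a}\Big)<1,$$
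and consequently
$$x_0:=(1-\eta)N'-a'\ge(3-o(1))\,r\ln r .$$

Let $t=N'+x$ with $x\ge1$. We have $G(t)\le a'-\varepsilon+\eta(N'+x)\rho^x$. Since $\rho'\ge\rho$, we also have $f_{a',N'}(t)\ge a'+(N'-a')\rho^x$. Therefore
$$G(t)-f_{a',N'}(t)\le-\varepsilon+(x-x_0)\rho^x\le-\varepsilon+a\,e^{-x_0/a}.$$
The last step is trivial for $x\le x_0$. For $x>x_0$ it follows from $ye^{-y/a}\le a$ with $y=x-x_0$. Now $ae^{-x_0/a}\le r^{-2+o(1)}<\varepsilon$, so Lemma 2(i) applies for all $r$ from some $r_0$ on.

Since $d_1(t)=1\le f_{a_{r_0},N_{r_0}}(t)$ for $t\ge1$, we obtain $d_q\le f_{a_r,N_r}$ with $r=q+r_0-1$. Thus $m^\ast\le N_r$. By (5), $p_q(m)\le e^{-(m-N_r)/a_r}$ for $m\ge N_r$. Together with Theorem 1(I), this proves the second assertion.

**Lower bound.** Now let
$$a_r=r-\ln r,\qquad N_r=\big\lfloor \ell r^2/2-(\ell+4)\,r\ln r\big\rfloor .$$
Then $a'=a+1-\varepsilon$ and $N'-N-1=\ell r-(\ell+4)\ln r+O(1)$. Also $\ln\frac{\lambda N-a}{N'}=\ell+O(1/r)$ and $\ln(N'/\varepsilon)=3\ln r+O(1)$. For large $r$ we therefore have
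$$(a-1)\ln\frac{\lambda N-a}{N'}-\ln\frac{N'}{\varepsilon}=\ell r-(\ell+3)\ln r+O(1)\ \ge\ N'-N-1 .$$
With $\theta=\ln(N'/\varepsilon)/(a-1)>0$, this gives $(\lambda N-a)\rho^{N'-N-1}\ge e^\theta N'$. Hence for all $t>N$,
$$G(t)\ge1+a+(\lambda N-a)\rho^{\,t-1-N}\ge a'+\varepsilon+e^\theta N'\rho^{\,t-N'}. \tag{6}$$

If $t\le N'$, then (6) gives $G(t)\ge N'\ge f_{a',N'}(t)$. If $t=N'+x$ with $x\ge1$, it suffices to show that $N'\rho'^{\,x}\le\varepsilon+e^\theta N'\rho^x$. There are two cases.

- If $x\ge a'\ln(N'/\varepsilon)$, then $N'\rho'^{\,x}\le\varepsilon$.
- Otherwise we use $\frac{\rho'}{\rho}=1+\frac{a'-a}{a'(a-1)}\le\exp\frac1{a'(a-1)}$, which gives $\rho'^{\,x}\le e^\theta\rho^x$.

So Lemma 2(ii) applies for all $r$ from some $r_1$ on. To start the induction, take the constant $j_1=N_{r_1}$. By (4), $d_{j_1}(t)\ge\min\{t,j_1\}\ge f_{a_{r_1},N_{r_1}}(t)$. For $q\ge j_1$ we conclude that $d_q\ge f_{a_r,N_r}$ with $r=q-j_1+r_1$. Hence $m^\ast\ge N_r=\ell q^2/2-O(q\log q)$. □

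The quadratic horizon disappears if we either remove randomness or pay a premium, however small.

**Theorem 4.** *(I) If $\beta=1$, every equilibrium of $\Gamma_\beta(m)$ in pure strategies that ignore the beacon has $T\le q$. (II) If $1<\beta\le u'/u$ and $m>q$, every equilibrium of $\Gamma_\beta(m)$ has $T=0$ almost surely, so no back pay is actually paid. (III) If $m\le q$, every public mechanism, with any amount of back pay, has an equilibrium with permanent censorship.*

*Proof.* For (I) and (II) we use induction on $j$ over $(j,t)$-histories. As in Theorem 1, $T=0$ once all of $Q$ has rebelled. So let $j\ge1$, and let $i$ be any member of $Q$ who has not rebelled.

For (I), we claim that $T\le j$. This is trivial if $t\le j$. Otherwise, if $i$ rebels now, at most $j<t$ rounds are stalled by induction. The revolution then happens, $i$ is repaid, and its loss is at most $j$. Its equilibrium loss is at least $T$, so $T\le j$.

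For (II), we have $0\le\mu<1$, and we claim that $T=0$ whenever $t>j$. Whatever the other members do:

- If the leader censors, rebelling costs $i$ exactly $\mu$ by induction, while capitulating costs at least $1$.
- If the leader plays notcensor, rebelling costs $0$, while capitulating costs at least $0$.

Suppose that the leader censors with positive probability. Then all of $Q$ rebels with certainty, which makes censor strictly worse than notcensor, a contradiction. So the leader plays notcensor. Member $i$ can then secure a loss of $0$, whereas a stalled round would cost it at least $1$. Hence $T=0$.

For (III), use the strategies of Theorem 1(II), except that a hold round without deviations is always followed by a hold round. Every hold round then has $j\ge t$. An unmarked member who deviates is refused to the end and loses $\lambda t$ instead of $t$. The other checks are unchanged. □

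# 7 Extension to Random Horizons

We now remove the known last round. After each round the game ends with probability $1/M$, independently of everything else, where $M>1$. Put $\delta=1-1/M$. Utilities add over the rounds played, and back pay is due only if the revolution happens in one of them. Define $D_0=0$ and
$$D_{j+1}=\min\Big\{M,\ \mu(1+\delta D_j)+\frac\kappa M\big(1+\delta D_j+\delta D_j^2\big)\Big\}. \tag{7}$$

The next theorem shows that under full back pay the critical expected horizon is $(4/\pi^2+o(1))(\lambda-1)q^2$. The constant $\pi$ enters through the classical estimate of the time that a quadratic iteration takes to cross a bottleneck, cf. [11].

**Theorem 5.** *Let $0\le\beta\le1$. With the random horizon, every equilibrium of $\Gamma_\beta$ has $\mathbb E[T]\le D_q$, and every public mechanism with back pay at most $\beta$ has an equilibrium with $\mathbb E[T]=D_q$. The game $\Gamma_1$ has an equilibrium with permanent censorship if and only if $q\ge J(M)$, where for fixed $\lambda$ and $M\to\infty$,*
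$$J(M)=\frac\pi2\sqrt{\frac M{\lambda-1}}+O(\log M).$$

*Proof.* Let $F$ be the event that the game ends without a revolution. Each stalled round is the last round with probability $1/M$. So from any history before the revolution, and for all $r\ge1$,
$$\Pr[F,\ T\ge r]=\mathbb E[(T-r+1)^+]/M. \tag{8}$$
In particular $\Pr[F]=\mathbb E[T]/M$, and censorship is permanent exactly when $\mathbb E[T]=M$.

**Upper bound.** We show that $\mathbb E_h[T]\le D_j\Pr_h[T\ge1]$ whenever at most $j$ members of $Q$ have not rebelled. As before, $T=0$ once all of $Q$ has rebelled, which settles $j=0$. Suppose that the claim holds for $j$. At any such history, (8) gives $\Pr_h[F]\le D_j/M$ and
$$\mathbb E_h[T\,\mathbf 1_F]=\frac1M\sum_{r\ge1}\mathbb E_h[(T-r+1)^+]\le\frac{D_j}M\sum_{r\ge1}\Pr\nolimits_h[T\ge r]\le\frac{D_j^2}M. \tag{9}$$

Now let at most $j+1$ members of $Q$ be missing, and let one of them rebel. If the leader censors, this member loses $\mu T+\kappa T\mathbf 1_F$. The game ends at once with probability $1/M$, and otherwise reaches a history to which (9) applies. So the expected loss is at most
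$$\mu(1+\delta D_j)+\kappa\Big(\frac1M+\delta\,\frac{D_j+D_j^2}M\Big),$$
which is the second term of (7). As in Theorem 1(I), $\mathbb E_h[T]$ is at most this quantity times $\Pr_h[T\ge1]$. The bound $\mathbb E_h[T]\le M\Pr_h[T\ge1]$ holds because the expected remaining length of the game is $M$. This proves the claim for $j+1$.

**Lower bound.** Use the strategies of Theorem 1(II) with one change. After a hold round with $q-j$ marked members, in which the leader censors and nobody is newly marked, the next round (if played) is a hold round with probability $(1-1/D_j)/\delta$. This lies in $[0,1]$ since $1\le D_j\le M$ for $j\ge1$.

From such a hold round, $T$ is geometric with mean $D_j$, so (9) holds with equality. An unmarked member therefore loses $D_j$ by complying, and at least $D_j$ by deviating, by (7). The other checks are unchanged. One-round deviations suffice, because utilities grow at most linearly in the length of the game and this length has a geometric tail.

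**The threshold.** Let $\beta=1$. By (7), $D_j$ increases by at least $\kappa/M$ per step until it is capped at $M$, and then it stays there. Let $J=J(M)$ be the first index with $D_J=M$. Permanent censorship is an equilibrium outcome exactly when $q\ge J$.

Put $\omega=\sqrt{\kappa/M}$ and $z_j=\omega D_j$. For $j<J-1$,
$$D_{j+1}-D_j=1+\frac{\kappa D_j^2}M+O\Big(\frac{1+D_j}M\Big)=(1+z_j^2)(1+O(\omega)).$$
Write $z_{j+1}-z_j=\omega_j(1+z_j^2)$. Then $\omega_j=\omega(1+O(\omega))$ for $j<J-1$, and $0<\omega_{J-1}\le\omega(1+O(\omega))$. The derivative of $\arctan$ is decreasing on $[0,\infty)$, so for all $j<J$,
$$0\le\omega_j-(\arctan z_{j+1}-\arctan z_j)\le\omega_j\Big(1-\frac{1+z_j^2}{1+z_{j+1}^2}\Big)\le\omega_j\ln\frac{1+z_{j+1}^2}{1+z_j^2}.$$
Summing over $j<J$, with $z_0=0$ and $z_J=\kappa/\omega$, gives
$$\sum_{j<J}\omega_j=\frac\pi2+O\big(\omega\log(1/\omega)\big).$$
Hence $J=\pi/(2\omega)+O(\log(1/\omega))$. As $\kappa=\lambda-1$, this is the claim. □

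# References

[1] D. Abreu. On the theory of infinitely repeated games with discounting. *Econometrica* 56, 1988.

[2] I. Ayres and C. Unkovic. Information escrows. *Michigan Law Review* 111, 2012.

[3] M. Bagnoli and B. Lipman. Provision of public goods: fully implementing the core through private contributions. *Review of Economic Studies* 56, 1989.

[4] M. Cashman. Safe collective expression with social assurance contracts. arXiv:2607.05802, 2026.

[5] J. Farrell and G. Saloner. Standardization, compatibility, and innovation. *RAND Journal of Economics* 16, 1985.

[6] E. Fox, M. Pai and M. Resnick. Censorship resistance in on-chain auctions. *Advances in Financial Technologies*, 2023.

[7] D. Gale. Dynamic coordination games. *Economic Theory* 5, 1995.

[8] A. Kiayias, E. Koutsoupias and A.-P. Stouka. Incentives against power grabs, or how to engineer the revolution in a pooled proof of stake system. arXiv preprint, November 2021.

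[9] X. Pan. On the equivalence of synchronous coordination game and asynchronous coordination design. arXiv:2411.01879, 2024.

[10] B. Poettering and D. Stebila. Double-authentication-preventing signatures. *ESORICS*, 2014.

[11] Y. Pomeau and P. Manneville. Intermittent transition to turbulence in dissipative dynamical systems. *Communications in Mathematical Physics* 74, 1980.

[12] A. Tabarrok. The private provision of public goods via dominant assurance contracts. *Public Choice* 96, 1998.
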